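# PAC Time-Optimal Control Synthesis with Fewer Samples than the Covering Number

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much data does a controller need to reach a target safely and quickly under unknown dynamics? Existing probably approximately correct (PAC) bounds pay at least the covering number of the state space. We show that this price can be avoided, because estimation errors can be made to cancel along a moving trajectory. For $\nu$-smooth dynamics in dimension $d$ and margin $\eta$, a grid has $N=h^{-d}$ cells, where $h=\eta^{1/\nu}$. With $\tilde O\big(N\min\{1,Kh\}^{\min\{1,\,d/(2\nu+1)\}}\big)$ samples, our controller is safe and at least as fast as every trajectory that has margin $\eta$, keeps moving, and switches actions fewer than $K$ times. This holds for all initial states at once. We prove that the rate is optimal up to logarithms, and that a guarantee with no failure probability needs $\Omega(N)$ samples. For navigation on unknown Lipschitz terrain, we remove the conditions on switching and speed. A delay of at most $\epsilon$ then costs $\tilde O(\epsilon^{-(d-1/2)})$ samples for $d\ge3$, whereas deterministic algorithms need $\Omega(\epsilon^{-d})$.**

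## I. Introduction

A robot sent into a collapsed building has two clocks running. It must get to the survivors quickly, and it cannot spend long learning how the rubble affects its motion. A guarantee for time-optimal control should therefore bound both the reaching time and the training data.

Liu et al. [1] gave such a guarantee for unknown deterministic dynamics. Their Theorem 1 states that, for each initial state, the algorithm SPT-DGPQ arrives within $\epsilon_{rec}$ steps of the shortest time with probability $1-\delta$. The gap $\epsilon_{rec}$ depends on the reward parameters, and the sample size is polynomial in a covering number of the state space. The theorem does not bound the probability of a collision.

The sharper bounds available elsewhere are linear in the covering number. This looks unavoidable, since an unexplored cell might hide a shortcut. Under smooth dynamics, however, one small cell barely affects a trajectory that passes through it. What matters is the sum over many cells, and a sum can be estimated from a random subset of its terms.

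Our contributions are as follows.

1) We give an algorithm whose sample size is polynomially smaller than the covering number when the competing trajectories switch rarely (Theorem 1). With probability $1-\delta$, it is safe and loses no step to any of them, from any initial state. A polynomial saving remains when training states are drawn uniformly at random.

2) We prove a matching lower bound, in every dimension $d\ge2$, for every integer smoothness and every number of switches. We also prove that $\delta=0$ requires the full covering number (Theorem 2).

3) For navigation on unknown terrain, we separate PAC from deterministic synthesis with no assumption on how optimal controls switch (Theorem 3).

Section II reviews earlier work, and Sections III and IV set up the problem. Section V proves the upper and lower bounds. Section VI treats navigation, and Section VII concludes.

## II. Related Works

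Time-optimal control with few switches goes back to bang-bang theory [2]. For known nonlinear dynamics, grid abstractions give approximately time-optimal controllers [3], and a robustness margin makes abstraction-based synthesis complete [4]. Our planning step is of this standard kind, applied to motion primitives [5].

For unknown dynamics, [1] builds on DGPQ [6], whose analysis assumes a Lipschitz optimal Q-function. Yang, Ni and Wang [7] obtain bounds linear in the covering number for deterministic Lipschitz systems, with a nearly matching lower bound over general metric spaces. Lower bounds of covering type are also known for dynamic programming [8] and for reachable-set estimation [9]. Recent work studies the query cost of discounted planning, including deterministic transition maps [10], [11]. Our saving uses an additional structure: a trajectory crosses many cells for each decision it makes. Rust [12] showed that randomization helps when transitions have regular densities, which deterministic systems lack.

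| Method | Samples | Guarantee |
|---|---|---|
| SPT-DGPQ [1] | polynomial in the covering number | time gap, for each initial state |
| Metric-space RL [7] | linear in the covering number | regret |
| Interpolation and grid planning, cf. [3], [4] | $O(N)$ | time and safety, surely |
| This paper, $K$ constant pieces | $\tilde\Theta(N\min\{1,Kh\}^{\theta})$ | time and safety, with probability $1-\delta$ |

TABLE I: Sample bounds, with $\theta=\min\{1,d/(2\nu+1)\}$. Hypotheses differ between rows.

The closest techniques come from numerical analysis. Our estimator adapts the multilevel Monte Carlo method of Heinrich and Sindambiwe [13] for parametric integration. For bounded $K$, our two exponents equal theirs for line integrals with $d-1$ parameters. Daun and Heinrich [14] extended that method to parametric differential equations, and [15] combines multilevel sampling with Picard iteration. Our lower bound uses Bakhvalov's device of bumps with random signs [16].

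Three things are new here. One sample, drawn in advance, serves all initial states and all competing controls. The dependence on the number of decisions is sharp. Finally, the lower bounds hold against feedback controllers that keep learning while they run.

## III. Preliminaries

### A. Notation

Let $S=[0,1]^d$ with $d\ge2$. We write $|\cdot|$ for the maximum norm, $B(x,r)$ for its closed balls in $\mathbb R^d$, and $\|\cdot\|$ for the Euclidean norm. The map $\Pi$ clips each coordinate to $[0,1]$. Positive constants $c,C$ depend only on $d$ and on the parameters $\nu,H$ of Section IV. The symbol $\tilde O$ hides logarithmic factors.

### B. Piecewise Polynomial Approximation

The *level-$i$ cells* are the dyadic cubes of side $2^{-i}$ that partition $S$. Let $\mathcal P_i$ consist of the functions that, on each such cell, are polynomials of degree less than $\nu$ in each variable. Let $I_i$ be interpolation in $\mathcal P_i$ at a fixed tensor pattern of $\nu^d$ interior nodes per cell. If the derivatives of $F$ up to order $\nu$ are bounded by 1, Taylor's theorem gives

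$$\sup|I_iF-F|\le C2^{-\nu i}.\tag{1}$$

The interpolation matrix stays uniformly invertible when the nodes move by at most $c2^{-i}$, so (1) holds for such nodes too. It also holds for the $L^2$ projection onto $\mathcal P_i$. By scaling, the kernel $\mathcal K_i(x,z)$ of that projection is bounded by $C2^{di}$. It vanishes unless $x$ and $z$ share a cell.

### C. Bernstein's Inequality

If $X_i$ are independent and centered, $|X_i|\le R$, and $\sum_i\operatorname{Var}X_i\le V$, then

$$\Pr\Big[\big|\textstyle\sum_iX_i\big|>\sqrt{2Vb}+Rb\Big]\le2e^{-b}.\tag{2}$$

## IV. Problem Formulation

### A. Motivating Example

Suppose a robot starts in contact with a wall and moves along it at constant speed. Its action $a\in\{-1,1\}$ produces sideways velocity $a\beta$. Here $\beta$ consists of $m$ tiny smooth bumps with independent random signs, placed end to end along the wall.

Following the sign of $\beta$ reaches the far end safely, but a wrong first action causes a collision. After $n$ samples, the first action from a uniformly random starting point is wrong with probability at least $(1-n/m)/2$. Since $m$ is arbitrary, no finite sample size competes with trajectories that have no margin. Our benchmark therefore includes one.

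### B. Assumptions

The system is

$$s_{t+1}=s_t+\tau F(s_t,a_t),\qquad 0\le t<T,\qquad \tau T\le H,$$

where $\tau$ is the control period and $H\ge1$ is fixed. The field $F$ is unknown and lies in the class $\mathcal F_\nu$, for an integer $\nu\ge1$. This means that, for each $a\in A$, all weak partial derivatives of $F(\cdot,a)$ of orders $0,\dots,\nu$ are bounded by 1 on $S$. Any transition map with bounded derivatives has this form for a suitable $\tau$.

The sets $S_{target}\subset S_{safe}\subset S$ are known. For the analysis, we put $F(x,a)=F(\Pi x,a)$ outside $S$. Then $F$ is $d$-Lipschitz, so two runs under the same actions satisfy

$$|x_t-x'_t|\le e^{d\tau t}|x_0-x'_0|.\tag{3}$$

Training takes place in a simulator. A *probe* at any $z\in S$ reveals $F(z,\cdot)$. It costs $|A|$ one-step trajectories when $A$ is finite, and $d+1$ for the systems of Section VI. We count probes.

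### C. Problem Statement

A controller $\pi$ chooses actions from the observed history.

**Definition 1** (Safe reaching time). *The time $t^\pi(s_0)$ is the first $t\le T$ with $s_t\in S_{target}$ and $s_0,\dots,s_t\in S_{safe}$. It is $\infty$ if there is none.*

Fix a margin $\eta\in(0,1/2]$, and put

$$h=\eta^{1/\nu},\qquad N=h^{-d},\qquad\theta=\min\{1,d/(2\nu+1)\}.$$

Also fix an integer $M$, a number $D\ge1$, and a finite library $\mathcal W$ of action sequences, called *primitives*. Each primitive has at most $T$ steps and duration at most $\ell=4H/M$. The *time spent* in a set is $\tau$ times the number of steps that start there.

**Definition 2** (Admissible trajectory). *A trajectory $x_0,\dots,x_k$ with $k\le T$ is admissible if:*

1) *it has margin $\eta$, meaning that $B(x_t,\eta)\subset S_{safe}$ for all $t$ and $B(x_k,\eta)\subset S_{target}$;*
2) *its actions form a concatenation of at most $M$ primitives;*
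3) *during each primitive, it spends time at most $Dr$ in any axis-parallel cube of side $r\ge h$.*

*Let $t^\circ(s_0)$ be the least length $k$ of an admissible trajectory from $s_0$, or $\infty$ if none exists.*

**Definition 3** (Uniform safe PAC time-optimality). *A synthesis algorithm is required to achieve*

$$\Pr\big[\,t^\pi(s_0)\le t^\circ(s_0)\text{ for all }s_0\in S_{safe}\setminus S_{target}\big]\ge1-\delta.\tag{4}$$

Suppose some admissible trajectory is within $\epsilon_{rec}$ steps of the shortest possible time. Then (4) gives the guarantee sought in [1], together with safety. If a time-optimal trajectory is admissible, the gap is zero.

## V. Multilevel Time-Optimal Synthesis

### A. Predicting Trajectories from Sparse Samples

We first show that the third condition of Definition 2 follows from a lower bound on speed.

**Lemma 1** (Moving trajectories do not linger). *Consider a run of duration at most $4H$ under a constant action, along which $|F|\ge v$. It spends time at most $C(\tau+r/v)$ in any axis-parallel cube of side $r$.*

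*Proof.* The velocities satisfy $|v_{t+1}-v_t|\le d\tau|v_t|$. Group the steps by the value of $\lfloor4d\tau t\rfloor$. In a group beginning at $t_0$, we have $|v_t-v_{t_0}|\le(e^{1/4}-1)|v_{t_0}|\le|v_{t_0}|/2$. Hence one coordinate moves monotonically at speed at least $v/2$, and the group contributes time at most $\tau+2r/v$. There are at most $1+16dH$ groups. □

Let $t^K(s_0)$ be the least length of a trajectory with at most $T$ steps, margin $\eta$, speed $|F|\ge1/4$, and at most $K$ pieces of constant action. We may assume $K\le T$. Take $M=2K$, and let $\mathcal W$ contain the constant sequences of at most $\lceil T/K\rceil$ steps. For finite $A$ and $\tau\le h$, Lemma 1 gives

$$t^\circ\le t^K\quad\text{with } D=C.\tag{5}$$

Any other fixed minimum speed changes only the constant.

Next, fix $D'\ge\ell$ and $b\ge1$, and put $\kappa_j=D'b2^{-j}/\ell$. Call a sequence $(y_t,a_t)_{t<k}$ in $S\times A$ *$j$-spread* if $\tau k\le\ell$ and, for each $i\le j$, it spends time at most $D'2^{-i}$ in every level-$i$ cell.

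**Lemma 2** (Estimating sums along a path). *There is a random function $\hat F_j$, computed from probes, such that each fixed $j$-spread sequence satisfies*

$$\Pr\Big[\Big|\tau\sum_{t<k}(\hat F_j-F)(y_t,a_t)\Big|>C_1\ell2^{-\nu j}\Big]\le3de^{-b}.\tag{6}$$

*It can be computed from either*

*(a) an expected number of at most $C2^{dj}\min\{1,(j+1)^2\kappa_j^\theta\}$ nonadaptive probes, or*

*(b) at most $C(b+j)2^{dj}\min\{1,\kappa_j\}^{d/(d+2\nu)}$ independent uniform probes.*

*Proof.* (a) Put $\Delta_i=I_iF-I_{i-1}F$, with $I_{-1}=0$. By (1), $|\Delta_i|\le C2^{-\nu i}$. At most $2\nu^d$ probes determine $\Delta_i$ on a level-$i$ cell. For $i\le j$, select each level-$i$ cell $Q$ independently with probability

$$p_i=\min\{1,(j+1)\kappa_j2^{(2\nu+1)(j-i)}\},$$

and let $\chi_Q$ indicate selection. Define

$$\hat F_j=\sum_{i\le j}\ \sum_{Q\text{ of level }i}\frac{\chi_Q}{p_i}\mathbf 1_Q\Delta_i .$$

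Its mean is $I_jF$, so the bias in (6) is at most $C\ell2^{-\nu j}$.

In a fixed coordinate, the random part is $\sum_Q(\chi_Q/p_i-1)W_Q$, where $W_Q=\tau\sum_{t:y_t\in Q}\Delta_i(y_t,a_t)$. At level $i$,

$$\max_Q|W_Q|\le CD'2^{-(\nu+1)i},\qquad\sum_Q|W_Q|\le C\ell2^{-\nu i}.$$

Levels with $p_i=1$ contribute nothing. At any other level, substituting $p_i$ gives

$$\sum_Q\frac{W_Q^2}{p_i}\le\frac{C\ell^24^{-\nu j}}{b(j+1)},\qquad\max_Q\frac{|W_Q|}{p_i}\le\frac{C\ell2^{-\nu j}}b.$$

Applying (2) to each coordinate proves (6).

The expected cost is at most $C\sum_i2^{di}p_i\le C2^{dj}$. Moreover, $\min\{1,x\}\le x^\theta$ and $(2\nu+1)\theta\le d$. Hence each term $2^{di}p_i$ is at most $2^{dj}((j+1)\kappa_j)^\theta$.

(b) Let $e_0$ be the largest nonnegative integer with $2^{(d+2\nu)e_0}\kappa_j\le1$, or 0 if none exists. Since $\kappa_j\ge2^{-j}$, the level $i=j-e_0$ is nonnegative.

Draw $C(b+j)2^{di}$ uniform probes. By a union bound, with probability at least $1-e^{-b}$ every level-$i$ node has a probe within $c2^{-i}$. Interpolation then gives $P\in\mathcal P_i$ with $|P-F|\le C2^{-\nu i}$. If $e_0=0$, output $P$. Otherwise, draw $n=2^{di}$ further uniform probes $Z_l$, and output

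$$\hat F_j(x,a)=P(x,a)+\frac1n\sum_{l=1}^n\mathcal K_j(x,Z_l)\,(F-P)(Z_l,a).$$

Given $P$, the mean is the projection of $F$ onto $\mathcal P_j$. The bias is again at most $C\ell2^{-\nu j}$.

The correction, summed along the path, is an average of $n$ independent copies of a variable $W$. This variable is at most $C2^{dj-\nu i}$ times the time spent in the level-$j$ cell of the probe. Therefore

$$\frac{|W|}n\le\frac{C2^{d(j-i)}2^{-\nu i}D'2^{-j}}{1}\le\frac{C\ell2^{-\nu j}}b,\qquad
\frac{\mathbb E|W|^2}n\le C2^{d(j-i)}4^{-\nu i}D'2^{-j}\ell\le\frac{C\ell^24^{-\nu j}}b,$$

by the choice of $e_0$. Now (2) gives (6), and the maximality of $e_0$ gives the cost. □

The function $\hat F_j$ is discontinuous and inaccurate at individual states. We cannot simply simulate it, because the simulated path would depend on the sample and (6) would not apply. Instead, we compute the path from earlier samples and correct it with fresh ones.

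Take independent estimators $\hat F_0,\dots,\hat F_{J-1}$. For $g\in S$ and a primitive $w=(a_0,\dots,a_{k-1})$, define

$$y^0_t=g,\qquad y^{j+1}_t=g+\tau\sum_{i<t}\hat F_j(\Pi y^j_i,a_i)\qquad(0\le t\le k).\tag{7}$$

*Test $j$* checks whether $(\Pi y^j_t,a_t)_{t<k}$ is $j$-spread. It needs no further probes.

**Lemma 3** (Tested predictions are accurate). *Let $z$ be the true run from $g$ under $w$. There is a constant $C_2\ge1$ such that the following holds with probability at least $1-3dJTe^{-b}$. For every $j\le J$, if tests $0,\dots,j-1$ pass, then*

$$\max_t|y^j_t-z_t|\le C_2\ell2^{-\nu j}.$$

*Proof.* The path $y^j$ is independent of $\hat F_j$, and prefixes of a $j$-spread sequence are $j$-spread. Condition on $y^j$ and take a union bound over levels and prefixes. With the stated probability, the error bound in (6) holds for every prefix at every level whose test passes.

Put $\mu=2^{\nu+1}d$ and $E_j=\max_te^{-\mu\tau t}|y^j_t-z_t|$. Then $E_0\le\ell$. Since $\tau\sum_{i<t}e^{\mu\tau i}\le e^{\mu\tau t}/\mu$, passing test $j$ implies

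$$E_{j+1}\le2^{-\nu-1}E_j+C_1\ell2^{-\nu j}.$$

Induction gives $E_j\le\max\{1,2^{\nu+1}C_1\}\ell2^{-\nu j}$. Removing the weight costs a factor of at most $e^{4\mu H}$. □

### B. Main Algorithm with Safety Margin

The constant $C_2$ does not depend on $D'$, so we may set

$$C_3=16HC_2e^{4dH},\qquad D'=3C_3D,\qquad\zeta=\frac{\eta e^{-4dH}}{4M}.$$

Let $J$ be the least integer with $C_32^{-\nu J}\le\eta$. Then $C_2\ell2^{-\nu J}\le\zeta$. Let $\Gamma\subset S$ be a grid of at most $C\zeta^{-d}$ nodes that comes within $\zeta$ of every point of $S$. Put $b=\log(3dJT|\Gamma||\mathcal W|/\delta)$. The grid is used only for computation and is not probed.

> **Algorithm 1** Multilevel time-optimal synthesis
>
> 1. Build independent estimators $\hat F_0,\dots,\hat F_{J-1}$ by Lemma 2.
> 2. For each $(g,w)\in\Gamma\times\mathcal W$, compute (7). Keep the pair if all $J$ tests pass and $B(y^J_t,\eta/2)\subset S_{safe}$ for all $t$.
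> 3. For each kept pair with $k$ steps, add an edge of length $k$ from $g$ to a node nearest $y^J_k$. Mark it *terminal* if $B(y^J_k,\eta/2)\subset S_{target}$.
> 4. Given $s_0$, start at a nearest node. By dynamic programming, find a shortest path of at most $M$ edges whose last edge is terminal.
> 5. If its length is at most $T$, execute its primitives. Otherwise, report that no plan was found.

**Theorem 1** (PAC time-optimality below the covering number). *For every $F\in\mathcal F_\nu$, Algorithm 1 satisfies (4). On the same event, every plan it executes reaches the target safely. With $\lambda=\log(MT|\mathcal W|/(\eta\delta))$, the expected number of probes is at most*

$$CN\min\{1,\ \lambda^3(DMh)^\theta\}.$$

*If the probes must be independent and uniform on $S$, then $C\lambda^2N\min\{1,DMh\}^{d/(d+2\nu)}$ of them suffice.*

*Proof.* With probability at least $1-\delta$, the conclusion of Lemma 3 holds for all pairs in $\Gamma\times\mathcal W$. We work on this event, which does not depend on $s_0$.

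*Tracking.* Let $m\le M$. Suppose $w_1,\dots,w_{m-1}$ label a path from the starting node to $g$, and let $w_m$ be any primitive. Let $x$ be the run from $s_0$ under $w_1\cdots w_m$, and let $z$ be the run from $g$ under $w_m$.

Join the exact runs from the successive nodes of the path. The result has an initial error of at most $\zeta$ and $m-1$ jumps of at most $2\zeta$. The total duration is at most $4H$. By (3), at corresponding times during $w_m$,

$$|x-z|\le(2m-1)\zeta e^{4dH}\le\eta/2-\zeta.\tag{8}$$

*Safety.* On each edge, $|z-y^J|\le\zeta$. By (8), an executed run stays within $\eta/2$ of its predictions. It therefore remains in $S_{safe}$ and ends in $S_{target}$.

*Time.* Let $x$ be admissible. We show by induction on $m$ that its primitives label a path. Consider the pair $(g,w_m)$, and suppose tests $0,\dots,j-1$ pass, where $j<J$. Since $\eta<C_32^{-\nu j}$, Lemma 3 and (8) give

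$$|\Pi y^j-x|\le C_2\ell2^{-\nu j}+\eta/2\le C_32^{-j}.$$

Thus, whenever $\Pi y^j$ is in a given cell of level $i\le j$, the state $x$ is in the concentric cube of side $3C_32^{-i}$. This side exceeds $h$, so the time spent there is at most $D'2^{-i}$. Hence test $j$ passes.

It follows that all tests pass and $|y^J-x|\le\eta/2$. The margin of $x$ ensures that the pair is kept, and that the last edge is terminal. The path found in step 4 is no longer than this one.

*Cost.* We have $b,J\le C\lambda$, $2^J\le C/h$, and $\kappa_j\le CDM\lambda2^{-j}$. Sum the bounds of Lemma 2 over $j<J$. Since $d\ge2$, the sums are geometric and are dominated by their last terms. □

For fixed $d,\nu,H$, the computation takes a number of arithmetic operations and set-inclusion tests polynomial in $T$, $M$, $|\mathcal W|$, $1/\eta$ and $\log(1/\delta)$.

The quantity $Mh$ measures decisions per cell crossed. For Lipschitz dynamics with a bounded number of switches, Theorem 1 replaces $\eta^{-2}$ by $\tilde O(\eta^{-4/3})$ in the plane. For $d\ge3$, it replaces $\eta^{-d}$ by $\tilde O(\eta^{-(d-1)})$. These samples are too few to identify the dynamics: uniform recovery of $F$ to accuracy $\eta$ needs order $N$ evaluations, even with randomization [16].

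For comparison, take $\hat F_j=I_jF$, omit the tests, and use $\mathcal W=A$ and $M=T$ for finite $A$. The same proof then gives the classical grid bound: $CN$ probes compete surely with all trajectories of margin $\eta$.

### C. Optimality of the Sample Size

**Theorem 2** (Lower bounds). *Let $A=\{-1,0,1\}$, $T=\lfloor2/\tau\rfloor$, $K\ge3$, and $\tau\le\eta\le\eta_0(d,\nu)$. Suppose a possibly adaptive algorithm guarantees*

$$\Pr[t^\pi(s_0)\le t^K(s_0)+\eta/\tau]\ge1-\delta$$

*for all known safe and target sets, all $F\in\mathcal F_\nu$, and each $s_0$. Its worst-case expected number of probes is at least*

*(a) $cN\min\{1,Kh\}^\theta/\log(1/\eta)$ if $\delta\le10^{-4}$;*

*(b) $cN$ if $\delta=0$.*

*Proof.* We build corridors in which the controller must repeatedly choose a lane before it can observe which lane is faster.

*Construction.* Let $\alpha\le1/32$ be a small constant. Take positive integers $m,q$ and a width $\rho$ such that

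$$2m+1\le K,\qquad mq\rho\le\alpha,\qquad\eta\le\alpha\rho.\tag{9}$$

Write $x=(x^1,z)$ with $z\in[0,1]^{d-1}$. Place $n_c=\lfloor1/\rho\rfloor^{d-1}$ nonoverlapping cubes of side $\rho$ in $[0,1]^{d-1}$. Each center $o$ defines a corridor $\{x\in S:|z-o|\le3\rho/8\}$ and a start $(1/8,o)$. The safe set is the union of the corridors. The target is its part with $x^1\ge7/8$.

Divide $[1/4,3/4)$ into $m$ equal blocks. Divide the last stretch of length $\alpha/m$ in each block into $q$ segments of length $\sigma=\alpha/(mq)\ge\rho$. A *box* is the part of one corridor over one segment. Each box carries a coefficient $\xi\in\{-1,0,1\}$.

Fix a smooth $\phi\ge0$ supported in $(0,1)$ with integral 1. Fix a smooth $\psi$ with values in $[0,1]$, supported in $\{|z|<1/8\}$, with $\psi(0)=1$. On a box whose segment starts at $l$, put

$$\beta(x)=c_0\rho^\nu\,\xi\,\phi\Big(\frac{x^1-l}\sigma\Big)\psi\Big(\frac{z-o}\rho\Big),$$

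and put $\beta=0$ elsewhere. Define

$$F(x,a)=(\tfrac12+\beta(x),\ \omega a,\ 0,\dots,0),\qquad\omega=\frac\rho{4n_0\tau},\qquad n_0=\Big\lfloor\frac1{8m\tau}\Big\rfloor.$$

Then $\omega\le4m\rho\le1$. For a small $c_0=c_0(d,\nu)\le1$, we have $|\beta|\le\rho^\nu$ and $F\in\mathcal F_\nu$. No step can jump between corridors.

The *reference* trajectory uses the lane $z=o$ in blocks whose coefficients have a positive sum. In other blocks it uses the lane $z=o+(\rho/4,0,\dots,0)$. A lane change takes $n_0$ steps. When begun on entering a block, it ends within distance $\tau+1/(16m)<1/(4m)$ of the block's start, and so before the first segment.

Stop the reference once $x^1\ge7/8+\eta$. It has margin $\eta$, at most $2m+1$ pieces, speed at least $15/32$, and duration less than 2. Its length therefore bounds $t^K$ from above.

*Gains.* If the controller crashes or runs out of time, continue its run with action 0 for the analysis. Define the gain of a run as $\mathcal G=\tau\sum_t\beta(x_t)$. Summing the increments of $x^1$ gives

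$$\tau(t^\pi-t^K)\ge2(\mathcal G^{ref}-\mathcal G^\pi)-3\eta.\tag{10}$$

Let $\psi_i$ be the value of $\psi((z-o)/\rho)$ at the first state in segment $i$. Given the trained controller and its random choices, $\psi_i$ depends only on the coefficients of earlier segments.

The lateral travel is at most $16\alpha\rho/q$ within a segment, and at most $16\alpha\rho$ across the $q$ segments of a block. For small $\alpha$, the $\psi_i$ thus have total variation at most $1/4$ in each block.

Each step satisfies $\tau=2(x^1_{t+1}-x^1_t)(1+O(\rho^\nu))$. The Riemann sum of $\phi((x^1-l)/\sigma)$ over the run equals $\sigma+O(\tau)$. With $u=2c_0\rho^\nu\sigma$, these facts give

$$\Big|\mathcal G-u\sum_i\xi_i\psi_i\Big|\le C_4\,mqu\Big(\frac\alpha q+\frac\tau\sigma+\rho^\nu\Big),\tag{11}$$

where $C_4$ does not depend on $\alpha$. Require $\alpha\le1/(96C_4)$, and put $E=20/(c_0\alpha)$ and $Y=40\eta$.

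Let $Z$ be the value of $u\sum_i\xi_i\psi_i$ for the reference minus its value for the controller. In both parts below, the right side of (11) is at most $Y/32$. If $Z\ge Y/8$, then (10) gives a delay of at least $2\eta/\tau$ steps, and the guarantee fails.

*Part (a).* Put $c_1=\alpha E^{-1/\nu}$ and $m=\min\{\lfloor(K-1)/2\rfloor,\lfloor c_1/h\rfloor\}$. Choose

$$q=\begin{cases}1,&d\ge2\nu+1,\\ \big\lfloor(c_1/(mh))^{2\nu/(2\nu+1)}\big\rfloor,&d<2\nu+1,\end{cases}\qquad\rho^\nu=E\eta\sqrt q.$$

Then (9) holds and $mu\sqrt q=Y$. Also $\sqrt q\,\tau/\sigma\le1/E\le\alpha$ and $\sqrt q\,\rho^\nu\le q\rho\le\alpha$. Hence the right side of (11) is at most $3C_4\alpha Y\le Y/32$.

Draw the coefficients as independent uniform signs, and independently draw the starting corridor uniformly. Let each probe reveal the sign of the box containing it, if there is one. A sum of $q$ signs has expected absolute value at least $\sqrt{q/3}$, by Hölder's inequality and its fourth moment. The reference term therefore has mean at least $Y/4$.

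Unrevealed signs remain independent and uniform given the training record. They contribute zero to the mean of the controller's term.

Suppose $R$ signs are revealed in a block. Let $U_p$ be the sum of those among its first $p$ segments. By summation by parts, the revealed signs contribute at most $2u\max_p|U_p|$. Exposing signs in the order of the probes gives $\mathbb E\exp(\pm sU_p-s^2R/2)\le1$ for $s>0$. Jensen's inequality and optimization over $s$ yield

$$\mathbb E\max_p|U_p|\le\sqrt{2\,\mathbb ER\,\log(2q)}.$$

Suppose the expected number of probes is at most $n_cmq/(2048\log(2q))$. Averaging over blocks and corridors bounds the controller's mean by $Y/16$. Thus $\mathbb EZ\ge3Y/16$.

Summation by parts over all signs, together with Doob's $L^2$ inequality, gives $(\mathbb EZ^2)^{1/2}\le Y+4Y$. By Cauchy–Schwarz,

$$\Pr[Z\ge Y/8]\ge(1/80)^2>10^{-4}.$$

The guarantee then fails for some fixed field and start. So the expected number of probes exceeds $n_cmq/(2048\log(2q))$. Part (a) follows from

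$$n_cmq\ge cN(mh)\,q^{(2\nu+1-d)/(2\nu)}\ge cN\min\{1,Kh\}^\theta.$$

*Part (b).* Take $m=1$, $\rho^\nu=E\eta$, and $q=\lfloor\alpha/\rho\rfloor$. Then (9) holds, $qu=Y$, and the right side of (11) is again at most $Y/32$.

There are finitely many coefficient vectors and starts, so almost every random seed succeeds on all of them. Fix such a seed, and train with all coefficients zero. If fewer than $n_cq/2$ probes are made, some corridor has at least $q/2$ unprobed boxes. Changing their coefficients affects neither the training nor the controller's value $\psi_1$ in that corridor.

If $\psi_1\ge1/2$, set these coefficients to $-1$; in this case all $\psi_i\ge1/4$. Otherwise set them to $+1$; in this case all $\psi_i\le3/4$. Either way $Z\ge qu/8=Y/8$, a contradiction. Hence at least $n_cq/2\ge cN$ probes are made. □

Together with (5), Theorems 1 and 2 determine the sample complexity of competing with $t^K$ for $\tau\le\eta$. It is $\tilde\Theta(N\min\{1,Kh\}^\theta)$ for a small fixed $\delta>0$, and $\Theta(N)$ for $\delta=0$. Taking $K\ge1/h$ shows that, over all of $\mathcal F_\nu$, no polynomial saving is possible without a limit on switching.

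## VI. Case Study: Navigation on Unknown Terrain

For a robot that can steer in every direction, admissibility can be proved rather than assumed. Let $A$ be the Euclidean unit ball of $\mathbb R^d$, let $H=\tau T$, and let

$$F(s,a)=F_0(s)+G(s)a\in\mathcal F_1,\qquad\|G^{-1}\|\le\Lambda,\qquad\|G^{-1}F_0\|\le\tfrac12.$$

Both the drift $F_0$ and the traction matrix $G$ are unknown. The obstacles are arbitrary, and the target is a Euclidean ball of radius at least $d_{safe}>0$.

Let $t^*(s_0)$ be the shortest reaching time among **all** trajectories with $B(s_t,d_{safe})\subset S_{safe}$ throughout. This clearance plays the role of the safety margin in [1]. Constants in this section may also depend on $\Lambda$ and $d_{safe}$.

**Theorem 3** (Navigation). *Let $k\ge1$ be an integer, and suppose $\epsilon=k\tau$ is at most a sufficiently small constant.*

*(a) With probability at least $1-\delta$, Algorithm 1 achieves $t^\pi(s_0)\le t^*(s_0)+k$ for all $s_0$ with $t^*(s_0)+k\le T$. Its expected number of probes is $\tilde O(\epsilon^{-5/3})$ for $d=2$ and $\tilde O(\epsilon^{-(d-1/2)})$ for $d\ge3$.*

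*(b) For $H=\Lambda=2$ and $d_{safe}=1/8$, a deterministic algorithm and controller with this guarantee need $c\epsilon^{-d}$ probes, even without obstacles.*

*Proof.* (a) For a small constant $\gamma$, put

$$\eta=\frac\epsilon{4\Lambda\sqrt d},\qquad m=\Big\lfloor\frac{\sqrt{\gamma\epsilon}}\tau\Big\rfloor,\qquad\rho=m\tau,\qquad M=\lceil T/m\rceil.$$

Let $\mathcal W$ contain the constant sequences of at most $m$ steps whose action lies in a $\rho^2$-net of $A$. Their durations are at most $4H/M$, and $M\le C\epsilon^{-1/2}$. We will show that $t^\circ\le t^*+k$ with $D=C$. Theorem 1 then gives $\tilde O(\epsilon^{-d+\theta/2})$ probes, as claimed.

Every velocity of Euclidean norm at most $1/(2\Lambda)$ is available at every state. Extend a trajectory attaining $t^*$ by at most $k$ steps toward the center of the target, so that $B(x,2\eta)\subset S_{target}$ at its endpoint $x$.

Cut the result into at most $M$ blocks of at most $m$ steps. Replace each block by a fastest run between its endpoints $x,x'$, ignoring obstacles, and discard empty blocks. Write $\rho'\le\rho$ for the duration of the new block. Comparison with straight motion gives $\rho'\le\tau+2\Lambda\|x'-x\|$. So either the block has one step, or

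$$\|x'-x\|\ge\rho'/(4\Lambda).\tag{12}$$

We now replace the actions $a_t$ of a block by one constant action. Let $\bar a$ be their mean, and let $\sigma^2$ be the mean of $\|a_t-\bar a\|^2$. Then $\|\bar a\|^2\le1-\sigma^2$, so $\|\bar a\|\le1-\sigma^2/2$.

For $\|a\|\le2$, let $\Phi(a)$ be the endpoint after time $\rho'$ from $x$ under constant $a$, with $F$ extended affinely in $a$. The block $x_t$ and the run $y_t$ under $\bar a$ satisfy

$$x_t-y_t=\tau\sum_{i<t}\big(F(x_i,\bar a)-F(y_i,\bar a)\big)+\tau\sum_{i<t}G(x_i)(a_i-\bar a).$$

Grönwall's inequality gives $\|x_t-y_t\|\le C\rho'\sigma$. At the final time, the deviations $a_i-\bar a$ sum to zero, so $G(x_i)$ may be replaced by $G(x_i)-G(x)$. Hence $\|x'-\Phi(\bar a)\|\le C\rho'^2\sigma$.

The same comparison for two constant actions gives

$$\Phi(a')-\Phi(a)=\rho'G(x)(a'-a)+O(\rho'^2\|a'-a\|).$$

Choose $a'=\bar a+(\rho'G(x))^{-1}(x'-\Phi(\bar a))$. Then $\Phi(a')=x'+O(\rho'\rho^2)$, and

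$$\|a'\|\le1-\sigma^2/2+C\rho\sigma\le1+C'\rho^2.$$

Some action $\tilde a$ in the net is thus within $C\rho^2$ of $a'$, and it satisfies $\|\Phi(\tilde a)-x'\|\le C\rho'\rho^2$.

Concatenate these constant actions. By (3), the error at every block boundary is at most $C\rho^2$, which is at most $\eta$ for small $\gamma$. The new trajectory stays within $\eta+\rho+\epsilon$ of the states of the original one. For small $\epsilon$, it therefore has margin $\eta$.

In a block satisfying (12), its speed is at least $c-C(\rho+\eta)\ge c/2$, so Lemma 1 applies. Since $\tau\le C\eta$, this gives the third condition of Definition 2 with $D=C$. One-step blocks satisfy that condition directly.

(b) Take $S_{safe}=S$ and $F=(\frac12+\beta)a$. Let the target have radius $1/8$ and center $o=(\frac34,\frac12,\dots,\frac12)$. Draw $s_0$ uniformly from the Euclidean ball of radius $1/16$ about $(\frac14,\frac12,\dots,\frac12)$. Let $L$ be its Euclidean distance to the target.

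Train and run the controller with $\beta=0$. Let $\mathcal Z$ consist of the $n$ probes and the states visited from $s_0$. Now set $\beta(x)=\min\{r,\min_{z\in\mathcal Z}|x-z|\}$, where $r=E\epsilon$ for a large constant $E$. Neither the training nor the run changes, so $\tau t^\pi\ge2L$.

The $r$-neighborhood of the probes has volume at most $n(2r)^d$. That of the visited states has volume at most $Cr^{d-1}$.

Let $p=(s_0+o)/2+v$, with $v$ uniform in $B(0,Rr)$ for a large constant $R$. The polygon $s_0\to p\to o$ reaches the target after length at most $L+CR^2r^2$. Let $X$ be uniform on the second half of its first leg. Given $s_0$, the density of $X$ is at most $C(Rr)^{1-d}$. Its unconditional density is at most $C$, because $s_0$ is uniform. Therefore

$$\Pr[\beta(X)<r]\le CR^{1-d}+Cnr^d\le\tfrac12$$

if $R$ is large and $n\le cr^{-d}$. So for some $s_0$ and $v$, we have $\beta=r$ on at least a quarter of the first leg.

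Follow this polygon at full speed, shortening one step at the corner. Since $\beta$ is Lipschitz, the duration is at most

$$\int\frac{ds}{1/2+\beta}+C\tau\le2L-cr+CR^2r^2+C\tau.$$

This is less than $2L-\epsilon$ when $E$ is large and $\epsilon$ is small. Hence $t^\pi>t^*+k$, while $t^*+k\le T$. □

The curvature of the action set drives part (a). Averaging an oscillating control leaves spare authority, which pays for most of the error that averaging causes.

## VII. Conclusion

Safe PAC time-optimal synthesis can use polynomially fewer samples than a cover of the state space. The saving is governed by the number of decisions per cell crossed. It is optimal up to logarithms for switching controls, and it disappears when no failure probability is allowed.

Our hypotheses differ from those of [1]. We assume smooth dynamics and a benchmark with a margin, and we need no continuity of the Q-function. The algorithm needs no prior model, but it stores its samples and executes a plan rather than a stationary policy. Safety concerns execution, not simulator probes, and the constants grow exponentially with $H$. We have not shown that the exponents for uniform probes or for navigation are optimal.

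## References

[1] M. Liu, P. Lu, X. Chen, O. Sokolsky, I. Lee, and F. Kong, "Model-free PAC time-optimal control synthesis with reinforcement learning," *MEMOCODE*, 2024.

[2] J. P. LaSalle, "Time optimal control systems," *Proc. Natl. Acad. Sci.*, vol. 45, 1959.

[3] M. Mazo Jr. and P. Tabuada, "Symbolic approximate time-optimal control," *Systems & Control Letters*, vol. 60, 2011.

[4] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," *HSCC*, 2017.

[5] E. Frazzoli, M. A. Dahleh, and E. Feron, "Maneuver-based motion planning for nonlinear systems with symmetries," *IEEE Trans. Robotics*, vol. 21, 2005.

[6] R. Grande, T. Walsh, and J. How, "Sample efficient reinforcement learning with Gaussian processes," *ICML*, 2014.

[7] L. F. Yang, C. Ni, and M. Wang, "Learning to control in metric space with optimal regret," arXiv:1905.01576, 2019.

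[8] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, vol. 5, 1989.

[9] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity," arXiv:2607.18606, 2026.

[10] "The cost of solving a discounted Bellman equation at one state," arXiv:2612.24076, 2026.

[11] "When does noise make optimal planning easier?" arXiv:2612.32437, 2026.

[12] J. Rust, "Using randomization to break the curse of dimensionality," *Econometrica*, vol. 65, 1997.

[13] S. Heinrich and E. Sindambiwe, "Monte Carlo complexity of parametric integration," *J. Complexity*, vol. 15, 1999.

[14] T. Daun and S. Heinrich, "Complexity of parametric initial value problems for systems of ODEs," *Math. Comput. Simulation*, vol. 135, 2017.

[15] W. E, M. Hutzenthaler, A. Jentzen, and T. Kruse, "Multilevel Picard iterations for solving smooth semilinear parabolic heat equations," *Partial Differ. Equ. Appl.*, vol. 2, 2021.

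[16] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics 1349, Springer, 1988.
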